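\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Equilibrium transport with Borel costs: A short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two Markov chains, one of which has finitely many states, Bayraktar and Han showed that bicausal transport with nonlinear, state-dependent, and lower semicontinuous costs has an equilibrium. Their proof changes the topology of the state space at every step of a backward induction. We give a one-page proof in which the induction needs no change of topology. It rests on one inequality, which shows that every bounded Borel cost is continuous on the set of couplings when one marginal has finite support. The full theorem is recovered, with semicontinuity in the states relaxed to measurability. We also shorten the proof for parametric couplings, and show by an example that the first theorem fails without a discrete marginal.
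\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest coupling of two probability measures. For a lower semicontinuous (l.s.c.) cost that is bounded from below, a solution exists because the couplings form a compact set \citep[Theorem 4.1]{villani}. When the measures are laws of processes, one often admits only bicausal couplings. These are built one period at a time, and the problem can be solved by dynamic programming (DP); see \cite{backhoff}.

The DP principle fails if the cost depends on the state from which it is evaluated, or if it is nonlinear in an expectation. Following \cite{strotz} and \cite{bjork}, one then treats the agents at different dates as players and looks for a subgame perfect equilibrium. \cite{BH} brought this idea to bicausal OT under the name of equilibrium transport. Their main existence result, Theorem 3.5, covers Markovian marginals of which one is discrete.\footnote{Numbers of statements and equations in \cite{BH} refer to the version dated April 9, 2025.} The obstacle is that an optimizer at one date is only Borel in the state, and yet it enters the cost at the preceding date. They restore continuity by refining the Polish topology repeatedly inside the induction.

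In this paper, we show that continuity does not have to be restored. If $\cX$ is finite, then all couplings of $\alpha\in\cP(\cX)$ and $\beta\in\cP(\cY)$ are dominated by one finite measure, the product of the counting measure and $\beta$. Hence a bounded Borel cost can be approximated by continuous costs uniformly over the couplings, and the induction can be run with Borel functions. Theorem \ref{thm:main} obtains all conclusions of \citet[Theorem 3.5]{BH} in this way, under weaker assumptions. The following parts of the original proof are no longer needed:
\begin{enumerate}[label={(\arabic*)}]
\item the upper hemicontinuity of the coupling correspondence (their Lemma A.1);
\item the joint continuity and semicontinuity of parametrized integrals (their Lemmas A.2 and A.3);
\item the preliminary existence result for bounded continuous costs (their Lemma 3.3);
\item the two rounds of refinement in each induction step, and the checks that compactness and continuity survive them.
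\end{enumerate}
A finer topology appears only after the equilibrium has been constructed, because the last clause of the theorem asks for one. Like the original proof, ours quotes the general selection theorem of \cite{brown}. An optional supplement shows how to avoid that as well.

The closest earlier argument is \citet[Theorem 3.6]{BHcontrol} on time-inconsistent control. It iterates Borel selection under the assumption that transitions are setwise continuous in the control, and our induction follows the same scheme. What we add is that semi-discrete transport has this continuity automatically. The underlying fact is classical: with one marginal fixed, weak convergence implies stable convergence \citep{jacod}. The related fact that the topology on a set of couplings depends only on the Borel structures of the factors is in \citet[Lemma 2.3]{beiglbock} and is noted by \cite{BH}. For static OT, \cite{bogachev} select optimal plans measurably when costs are l.s.c., whereas \cite{toneian} shows that for Borel costs on uncountable spaces even the optimal value need not be Borel in the marginals.

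Sections \ref{sec:notation}, \ref{sec:bic}, and \ref{sec:equi} collect the definitions and the quoted results. Section \ref{sec:semi} states the main theorem, and Section \ref{sec:proof_semi} contains its entire proof. The remaining parts are complements. Section \ref{sec:params} treats parametric couplings, Section \ref{sec:example} gives the counterexample, and Section \ref{sec:supp} replaces the selection theorem by a direct construction.

\subsection{Notation and standard facts}\label{sec:notation}

Fix a horizon $T$ and Polish spaces $\cX_t$ and $\cY_t$, $1\le t\le T$. Write $z_t=(x_t,y_t)\in\cZ_t:=\cX_t\times\cY_t$ and $z_{s:t}=(z_s,\ldots,z_t)\in\cZ_{s:t}$. The space $\cZ_0$ is a single point. For a Polish space $E$, the set $\cP(E)$ of Borel probability measures carries the weak topology, and $C_b(E)$ denotes the bounded continuous functions. The set $\Pi(\alpha,\beta)$ of couplings of $\alpha$ and $\beta$ is non-empty and compact \citep[proof of Theorem 4.1]{villani}.

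We use three standard facts about Polish spaces $\cS$ and $E$.
\begin{enumerate}[label={(F\arabic*)}]
\item\label{F1} The space $\cP(E)$ is Polish, and its Borel $\sigma$-algebra is generated by the maps $\gamma\mapsto\gamma(B)$ with $B$ Borel. If $u:\cS\times E\to(-\infty,\infty]$ is Borel and bounded from below, then $(s,\gamma)\mapsto\int u(s,e)\gamma(de)$ is Borel \citep[Theorems 17.23--17.25, with monotone convergence]{kechris}.

\item\label{F2} Let $D\subset\cS\times E$ be Borel with non-empty compact sections $D_s$. Let $f:D\to\R$ be Borel, with $f(s,\cdot)$ l.s.c. on $D_s$ for each fixed $s$. Then some Borel map $\cS\to E$ assigns to every $s$ a minimizer of $f(s,\cdot)$ over $D_s$ \citep[Corollary 1]{brown}.

\item\label{F3} A Borel map $\cS\to E$ is continuous for some finer Polish topology on $\cS$ that has the same Borel sets \citep[Theorem 13.11]{kechris}.
\end{enumerate}

\subsection{Bicausal transport plans}\label{sec:bic}

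Let $\mu$ and $\nu$ be laws of $x_{1:T}$ and $y_{1:T}$, with fixed Borel versions of their one-step kernels. At $t=0$, these kernels are the laws of $x_1$ and $y_1$. Set
\[
\Pi_t(z_{1:t}):=\Pi\big(\mu(dx_{t+1}|x_{1:t}),\,\nu(dy_{t+1}|y_{1:t})\big).
\]
By \citet[Proposition 5.1]{backhoff}, the bicausal couplings of $\mu$ and $\nu$ are exactly the concatenations of Borel kernels
\begin{equation}\label{eq:bic}
\pi(dz_{1:T})=\prod_{t=0}^{T-1}\pi(dz_{t+1}|z_{1:t}),\qquad \pi(\cdot|z_{1:t})\in\Pi_t(z_{1:t})\quad\pi\text{-a.s.}
\end{equation}
This description may be taken as the definition.

\section{Equilibrium transport}\label{sec:equi}

Let $J(z_{1:t};\pi)$ be the cost that the agent at time $t$ assigns to a law $\pi$ of the remaining path. This agent chooses only the next kernel and takes the later ones as given.

\begin{definition}[{\citealp[Definition 2.2]{BH}}]\label{def:equi}
Given a bicausal plan $\pi^*$ and $\gamma\in\Pi_t(z_{1:t})$, put
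\[
\pi^{t,\gamma}(dz_{t+1:T}|z_{1:t}):=\gamma(dz_{t+1})\prod_{s=t+1}^{T-1}\pi^*(dz_{s+1}|z_{1:s}),
\]
and write $\pi^{t,*}$ when $\gamma=\pi^*(\cdot|z_{1:t})$. The plan $\pi^*$ is an equilibrium transport if
\[
J(z_{1:t};\pi^{t,*})=\inf_{\gamma\in\Pi_t(z_{1:t})}J(z_{1:t};\pi^{t,\gamma})
\]
for all $0\le t<T$ and $\pi^*$-almost all $z_{1:t}$. The left side is the value function $V_t$.
\end{definition}

\section{The semi-discrete and Markovian case}\label{sec:semi}

Consider the objective
\begin{equation}\label{eq:obj}
J(z_t;\pi)=\int\sum_{k=t+1}^Tc_k(z_t,z_k)\,\pi(dz_{t+1:T}|z_t)+G\Big(z_t,\int h(z_T)\,\pi(dz_T|z_t)\Big).
\end{equation}
The real-valued functions $c_k$ and $G$ are given on $\cZ_t\times\cZ_k$ and $\cZ_t\times\R$ for each $t$. Their dependence on $t$ is left implicit.

\begin{assumption}\label{a:main}
\begin{itemize}
\item[(1)] Each $\cX_t$ is finite and discrete.
\item[(2)] The kernels of $\mu$ and $\nu$ are Borel and Markovian, so that $\Pi_t(z_{1:t})=\Pi_t(z_t)$.
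\item[(3)] The functions $c_k$ and $h$ are Borel and bounded from below.
\item[(4)] The function $G$ is Borel, and $G(z_t,\cdot)$ is nondecreasing and l.s.c. for each $z_t$.
\end{itemize}
\end{assumption}

\citet[Assumptions 3.2 and 3.4]{BH} require in addition that $c_k$, $h$, and $G$ be jointly l.s.c. and that $\cY_t$ be a closed subset of $\R^d$. In both settings, the integral of $h$ can be infinite. We put $G(z_t,\infty):=\sup_{n\ge1}G(z_t,n)$, the only extension that keeps $G(z_t,\cdot)$ nondecreasing and l.s.c.

Suppose Markovian kernels $\pi^*(dz_{s+1}|z_s)$ have been chosen for $s>t$. Using their concatenation, define
\begin{equation}\label{eq:aux}
\begin{aligned}
g_{t+1}(z_{t+1})&:=\int h(z_T)\,\pi^*(dz_T|z_{t+1}),\\
b_k(w,z_{t+1})&:=\int c_k(w,z_k)\,\pi^*(dz_k|z_{t+1}),\qquad t+1\le k\le T,
\end{aligned}
\end{equation}
where $g_T=h$ and $b_{t+1}(w,z_{t+1})=c_{t+1}(w,z_{t+1})$. The extended DP equation reads
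\begin{equation}\label{eq:dp}
V_t(z_t)=\inf_{\gamma\in\Pi_t(z_t)}\bigg[\int\sum_{k=t+1}^Tb_k(z_t,z)\,\gamma(dz)+G\Big(z_t,\int g_{t+1}(z)\,\gamma(dz)\Big)\bigg],
\end{equation}
with $V_T(z_T)=G(z_T,h(z_T))$. This is equation (3.4) of \cite{BH}. Their equivalent form (3.2) adds and subtracts the $\gamma$-integrals of the two sides of the identity
\[
V_{t+1}(z)=\sum_{k=t+2}^Tb_k(z,z)+G(z,g_{t+1}(z)),
\]
which holds once the later kernels are optimizers. If these terms are not integrable, that form is understood after cancellation.

The functions in \eqref{eq:aux} are in general only Borel, however regular the costs are. The next lemma solves the one-period problem for such data. Its input and output are both Borel, so it can be iterated.

\begin{lemma}\label{lem:step}
Let $\cX$ be finite, let $\cY$ and $\cS$ be Polish, and put $\cZ=\cX\times\cY$. Suppose
\begin{itemize}
\item[(1)] $s\mapsto\alpha_s\in\cP(\cX)$ and $s\mapsto\beta_s\in\cP(\cY)$ are Borel on $\cS$;
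\item[(2)] $b,g:\cS\times\cZ\to(-\infty,\infty]$ are Borel and bounded from below;
\item[(3)] $G:\cS\times\R\to\R$ is Borel, and each $G(s,\cdot)$ is nondecreasing, l.s.c., and extended to $\infty$ as above.
\end{itemize}
Then the function
\[
f(s,\gamma):=\int b(s,z)\,\gamma(dz)+G\Big(s,\int g(s,z)\,\gamma(dz)\Big)
\]
is Borel, and there is a Borel map $s\mapsto\gamma_s$ such that $\gamma_s$ minimizes $f(s,\cdot)$ over $\Pi(\alpha_s,\beta_s)$ for every $s$.
\end{lemma}

The main theorem follows by applying Lemma \ref{lem:step} once at each date. It contains \citet[Theorem 3.5]{BH}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:main} hold. Then
\begin{itemize}
\item[(a)] there are Borel kernels $\pi^*(dz_{t+1}|z_t)$, $0\le t<T$, that attain the infimum in \eqref{eq:dp} at every state $z_t$;
\item[(b)] their concatenation is an equilibrium transport, and its value functions $V_t:\cZ_t\to(-\infty,\infty]$ are Borel and satisfy \eqref{eq:dp};
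\item[(c)] the spaces $\cY_t$ have finer Polish topologies, with the same Borel sets, for which all the maps $z_t\mapsto\pi^*(\cdot|z_t)$ and $z_t\mapsto V_t(z_t)$ are continuous. In particular, $V_t$ is l.s.c. The weak topology on $\cP(\cZ_{t+1})$ may be formed from either the original or the refined topology.
\end{itemize}
\end{theorem}

\begin{remark}
The proof in Section \ref{sec:proof_semi} also gives two variants.
\begin{itemize}
\item[(1)] If $h$ is bounded, then $G(z_t,\cdot)$ need not be monotone, because the integral inside $G$ is finite and continuous in the coupling. This covers \citet[Lemma 3.3]{BH}.
\item[(2)] Parts (a) and (b) hold, with path-dependent kernels $\pi^*$, when the marginals are not Markovian and the costs depend on the whole path. One applies Lemma \ref{lem:step} with $\cS=\cZ_{1:t}$ in place of $\cZ_t$.
\end{itemize}
\end{remark}

\section{The continuous case with parametric couplings}\label{sec:params}

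For completeness, we also reprove the second existence result of \citet[Theorem 4.5]{BH}, which is independent of the first. Here the strategy, through Berge's maximum theorem, is theirs. We only replace their Lemmas A.4 and A.5 by an identity for the Wasserstein distance $W_p$.

Let $\cX_t,\cY_t\subset\R^d$ be closed, fix $p\ge1$, and put $\|z_{1:t}\|^p=\sum_{s\le t}(|x_s|^p+|y_s|^p)$. Let $C_m$ denote the continuous functions dominated by a multiple of $1+\|\cdot\|^m$. The agent at time $t$ chooses from a family $\gamma(dz_{t+1}|\theta)$ of laws with finite $p$-th moments, indexed by a Polish topological vector space $\Theta_{t+1}$. The feasible set is
\[
D_t(z_{1:t}):=\{\theta\in\Theta_{t+1}:\gamma(\cdot|\theta)\in\Pi_t(z_{1:t})\}.
\]
Given the choices $\theta^*_{s+1}(z_{1:s})$ for $s\ge t$, let $Q_t\varphi(z_{1:t})$ be the integral of $\varphi(z_{1:T})$ against
\begin{equation}\label{eq:concat}
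\prod_{s=t}^{T-1}\gamma\big(dz_{s+1}|\theta^*_{s+1}(z_{1:s})\big),
\end{equation}
and let $Q_T$ be the identity. With $c^t(z_{1:T}):=c(z_t,z_{1:T})$ and $h=h(z_{1:T})$, the extended DP equation is $V_t(z_{1:t})=\inf_{\theta\in D_t(z_{1:t})}f_t(z_{1:t},\theta)$, where
\[
f_t(z_{1:t},\theta):=\int Q_{t+1}c^t(z_{1:t+1})\,\gamma(dz_{t+1}|\theta)+G\Big(z_t,\int Q_{t+1}h(z_{1:t+1})\,\gamma(dz_{t+1}|\theta)\Big).
\]

The following conditions are implied by Assumptions 4.1, 4.2, and 4.4 of \cite{BH}, whose exponent $1/r$ is our $\ell$.

\begin{assumption}\label{a:params}
There are constants $C$ and $\ell\in(0,p]$ such that, for each $t$,
\begin{itemize}
\item[(1)] $c^t\in C_p$, $h\in C_\ell$, and $G$ is continuous with $|G(z_t,g)|\le C(1+\|z_t\|^p+|g|^{p/\ell})$;
\item[(2)] $\int\|x_{1:T}\|^m\mu(dx_{t+1:T}|x_{1:t})\le C(1+\|x_{1:t}\|^m)$ for $m\in\{\ell,p\}$, and likewise for $\nu$;
\item[(3)] $\theta\mapsto\gamma(\cdot|\theta)$ is $W_p$-continuous, and $D_t$ is upper and lower hemicontinuous with non-empty, convex, compact values;
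\item[(4)] $f_t(z_{1:t},\cdot)$ is strictly quasiconvex for every $z_{1:t}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:params}
Let Assumption \ref{a:params} hold. For $0\le t<T$, the minimizer $\theta^*_{t+1}(z_{1:t})$ exists, is unique, and is continuous in $z_{1:t}$. The resulting kernel \eqref{eq:concat} is $W_p$-continuous in $z_{1:t}$, and $V_t\in C_p$.
\end{theorem}

\section{An illustrative example}\label{sec:example}

Theorem \ref{thm:main}(a) fails without a discrete marginal, even for compact spaces, continuous costs, and constant kernels. The mechanism is a conflict over tie-breaking, in the spirit of \cite{peleg}. Rotation couplings are used for a related purpose by \cite{toneian}.

Take $T=3$, $\cX_1=\cX_3=\cY_3=\{-1,1\}$, and $\cY_1=\{0\}$. Let $\cX_2=\cY_2$ be the unit circle, parametrized by angle, and let $\mu$ and $\nu$ be products of uniform laws. Set
\[
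c_2(z_1,z_2)=1-\cos(x_2-y_2),\qquad c_3(z_1,z_3)=x_1x_3y_3,\qquad c_3(z_2,z_3)=\sin(x_2-y_2)\,x_3y_3.
\]
All other costs, including $G$ and $h$, are zero.

Suppose kernels as in Theorem \ref{thm:main}(a) exist, and put $\rho(z_2):=\int x_3y_3\,\pi^*(dz_3|z_2)\in[-1,1]$. Optimality at time $2$ forces $\rho(z_2)=-\operatorname{sgn}\sin(x_2-y_2)$ wherever the sine is nonzero. The agent at time $1$ minimizes
\[
\int\big[1-\cos(x_2-y_2)+x_1\rho(z_2)\big]\,\gamma(dz_2)\ge-1.
\]
For small $\varepsilon>0$, the coupling $x_2=y_2+\varepsilon x_1$ costs $-\cos\varepsilon$, so the infimum is $-1$. A minimizer must therefore be concentrated on the diagonal, with $\rho(y,y)=-x_1$ for Lebesgue-almost every $y$. This cannot hold for both $x_1=1$ and $x_1=-1$.

\appendix

\section{Proofs of results}

\subsection{The semi-discrete and Markovian case}\label{sec:proof_semi}

\begin{proof}[Proof of Lemma \ref{lem:step}]
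Fix $s$ and write $\Pi=\Pi(\alpha_s,\beta_s)$. Every $\gamma\in\Pi$ satisfies $\gamma(\{x\}\times\cdot)\le\beta_s$ for each $x\in\cX$. Thus, for bounded Borel functions $u$ and $v$ on $\cZ$,
\begin{equation}\label{eq:key}
\sup_{\gamma\in\Pi}\Big|\int u\,d\gamma-\int v\,d\gamma\Big|\le\sum_{x\in\cX}\|u(x,\cdot)-v(x,\cdot)\|_{L^1(\beta_s)}.
\end{equation}
Since $\cX$ is finite and $C_b(\cY)$ is dense in $L^1(\beta_s)$, the right side can be made arbitrarily small with $v\in C_b(\cZ)$. So $\gamma\mapsto\int u\,d\gamma$ is continuous on $\Pi$, as a uniform limit of continuous functions.

Apply this to $u=b(s,\cdot)\wedge n$ and $u=g(s,\cdot)\wedge n$, and let $n\uparrow\infty$. Both integrals in $f(s,\cdot)$ are then suprema of continuous functions on $\Pi$, hence l.s.c. Each set $\{G(s,\cdot)>\lambda\}$ is empty or an interval $(r,\infty]$ with $r\ge-\infty$, so composition with $G(s,\cdot)$ preserves lower semicontinuity. Therefore, $f(s,\cdot)$ is l.s.c. on $\Pi$, with values in $(-\infty,\infty]$.

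Now let $s$ vary. The function $f$ is Borel by \ref{F1}. The set $D=\{(s,\gamma):\gamma\in\Pi(\alpha_s,\beta_s)\}$ has non-empty compact sections. It is Borel because it is the set where two Borel maps into $\cP(\cX)\times\cP(\cY)$ agree, namely $(\alpha_s,\beta_s)$ and the pair of marginals of $\gamma$. Applying \ref{F2} to $\arctan f$ on $D$ gives $\gamma_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We proceed backward from $t=T-1$. Suppose Borel kernels have been chosen at all times after $t$. By \ref{F1}, the functions in \eqref{eq:aux} are Borel, and they inherit the lower bounds of $h$ and $c_k$. Apply Lemma \ref{lem:step} with
\[
s=z_t,\quad\alpha_s=\mu(dx_{t+1}|x_t),\quad\beta_s=\nu(dy_{t+1}|y_t),\quad b=\sum_{k=t+1}^Tb_k,\quad g=g_{t+1}.
\]
Then $f(z_t,\gamma)$ is the bracket in \eqref{eq:dp}. Hence $\pi^*(\cdot|z_t):=\gamma_{z_t}$ is a Borel optimizer, and $V_t(z_t)=f(z_t,\gamma_{z_t})$ is Borel.

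(b) The concatenation $\pi^*$ is bicausal by \eqref{eq:bic}. The integrands in \eqref{eq:obj} are bounded from below, so Tonelli's theorem gives $J(z_t;\pi^{t,\gamma})=f(z_t,\gamma)$ for all $\gamma\in\Pi_t(z_t)$. By (a), the equality in Definition \ref{def:equi} holds at every state, and both sides equal $V_t(z_t)$.

(c) The kernels and values are now fixed. Keep the topology of $\cY_T$. For $t=T-1,\ldots,1$ in turn, apply \ref{F3} to the map
\[
\cY_t\ni y\longmapsto\big(\pi^*(\cdot|x,y),\,V_t(x,y)\big)_{x\in\cX_t}\in\big(\cP(\cZ_{t+1})\times(-\infty,\infty]\big)^{\cX_t},
\]
where $\cY_{t+1}$ already carries its new topology. This map is Borel because, by \ref{F1}, the Borel sets of $\cP(\cZ_{t+1})$ depend only on those of $\cZ_{t+1}$. As $\cX_t$ is discrete, continuity in $y$ for each $x$ is joint continuity. Refining $\cY_{t+1}$ only enlarges $C_b(\cZ_{t+1})$, so the kernel is also continuous into the original weak topology. At $t=0$, the domain is a single point.
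\end{proof}

\subsection{The continuous case}

\begin{proof}[Proof of Theorem \ref{thm:params}]
Convergence in $W_p$ is equivalent to convergence of the integrals of all functions in $C_p$ \citep[Chapter 6]{villani}. Moreover,
\[
W_p(\delta_z\otimes\lambda,\delta_{z'}\otimes\lambda')^p=\|z-z'\|^p+W_p(\lambda,\lambda')^p,
\]
since the first coordinates are constant under every coupling. Consequently, the map
\begin{equation}\label{eq:cont}
(z_{1:t},\theta)\longmapsto\int\psi(z_{1:t+1})\,\gamma(dz_{t+1}|\theta)\quad\text{is continuous for each }\psi\in C_p.
\end{equation}

Suppose $Q_{t+1}$ maps $C_p$ into $C_p$, as $Q_T$ does. Since $c^t,h\in C_p$, the function $f_t$ is continuous by \eqref{eq:cont}. Berge's theorem \citep[Theorem 17.31]{aliprantis} states that minimizing a continuous function over a continuous correspondence with non-empty compact values gives a continuous value and a non-empty, upper hemicontinuous set of minimizers. By strict quasiconvexity on the convex set $D_t(z_{1:t})$, there is only one minimizer. It is therefore a continuous function $\theta^*_{t+1}(z_{1:t})$.

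By \eqref{eq:cont} again, $Q_t\varphi$ is continuous for every $\varphi\in C_p$. The kernel \eqref{eq:concat} has marginals $\mu(dx_{t+1:T}|x_{1:t})$ and $\nu(dy_{t+1:T}|y_{1:t})$, so Assumption \ref{a:params}(2) shows that $Q_t$ maps $C_m$ into $C_m$ for $m\in\{\ell,p\}$. This closes the induction and proves that \eqref{eq:concat} is $W_p$-continuous. Finally, $V_t=Q_tc^t+G(z_t,Q_th)$ belongs to $C_p$ by Assumption \ref{a:params}(1).
\end{proof}

\section{Supplement to the selection step}\label{sec:supp}

This section is not needed for the proofs above. It constructs the map $s\mapsto\gamma_s$ of Lemma \ref{lem:step} without \ref{F2}, so that Theorem \ref{thm:main} relies on no selection theorem. Describing couplings by weak partitions is standard in semi-discrete OT \citep[Section 4.6]{wolansky}, and selection for monotone limits of Carath\'eodory functions goes back to \cite{schal}.

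\medskip\noindent{\bf A fixed compact set of actions.}
There is a Borel map $\phi:\cS\times[0,1]\to\cY$ such that $\phi(s,\cdot)$ sends Lebesgue measure to $\beta_s$ \citep[Lemma 4.22]{kallenberg}. Let
\[
K:=\Big\{q\in L^2([0,1])^{\cX}:q_x\ge0,\ \sum_xq_x=1\Big\}.
\]
This set is closed, bounded, and convex in a separable Hilbert space, so it is weakly compact and metrizable. Define $\gamma_{s,q}\in\cP(\cZ)$ by
\[
\int u\,d\gamma_{s,q}=\sum_{x\in\cX}\int_0^1u(x,\phi(s,\xi))\,q_x(\xi)\,d\xi.
\]
Its second marginal is $\beta_s$. Conversely, any $\gamma$ with that marginal is obtained by taking $q_x$ to be the density $d\gamma(\{x\}\times\cdot)/d\beta_s$ composed with $\phi(s,\cdot)$. For bounded Borel $u$, which may also depend on $s$, the right side is Borel in $s$ and continuous in $q$. It is thus jointly Borel, and so is $(s,q)\mapsto\gamma_{s,q}$ by \ref{F1}.

\medskip\noindent{\bf Monotone approximation.}
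Put $G_n(s,r):=n\int_{r-1/n}^rG(s,r')\,dr'$. This function is Borel, continuous in $r$, nondecreasing in both $n$ and $r$, and lies between $G(s,r-1/n)$ and $G(s,r)$. Since $G(s,\cdot)$ is left-continuous, $G_n(s,r_n)\uparrow G(s,r)$ whenever $r_n\uparrow r\le\infty$. Hence the functions
\begin{align*}
F_n(s,q):={}&\arctan\Big[\int(b(s,\cdot)\wedge n)\,d\gamma_{s,q}+G_n\Big(s,\int(g(s,\cdot)\wedge n)\,d\gamma_{s,q}\Big)\Big]\\
&+n\sum_{x\in\cX}\Big|\int_0^1q_x(\xi)\,d\xi-\alpha_s(\{x\})\Big|
\end{align*}
are Borel in $s$, continuous in $q$, and nondecreasing in $n$. Their limit $F(s,q)$ is $\arctan f(s,\gamma_{s,q})$ if $\gamma_{s,q}\in\Pi(\alpha_s,\beta_s)$, and $\infty$ otherwise.

\medskip\noindent{\bf The least minimizer.}
Like every non-empty compact metrizable space, $K$ is the image of the Cantor set $\Delta\subset[0,1]$ under a continuous map $\kappa$ \citep[Theorem 4.18]{kechris}. For $r\in[0,1]$, put $\Delta_r:=\Delta\cap[0,r]$ and
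\[
m_r(s):=\sup_n\,\min_{e\in\Delta_r}F_n(s,\kappa(e)).
\]
This function is Borel, since each minimum is an infimum over a countable dense set. The sets $\{e\in\Delta_r:F_n(s,\kappa(e))\le m_r(s)\}$ are non-empty, compact, and decreasing in $n$. They have a common point, so $m_r(s)=\min_{e\in\Delta_r}F(s,\kappa(e))$. The minimizers of $F(s,\kappa(\cdot))$ on $\Delta$ form a compact set. Its least element $e(s)$ is Borel in $s$, because $\{s:e(s)\le r\}=\{s:m_r(s)=m_1(s)\}$. Therefore, $\gamma_s:=\gamma_{s,\kappa(e(s))}$ is the required Borel minimizer. \qed

\end{document}
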